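\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Distribution Learnability and Public Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Bie, Kamath and Lechner found a class of distributions that is learnable but not agnostically learnable. The adversary that defeats their class is very weak: it deletes one fixed set of points, which does not depend on the target and could be announced to the learner. We show that such an adversary always suffices. A class of distributions on a countable domain, or of densities on $\mathbb{R}^d$, is agnostically learnable if and only if it withstands every fixed, publicly known deletion.

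We also determine what the adversary gains by keeping its deletion secret. If $m$ samples suffice under all public deletions of mass slightly above $\eta$, then $2^{O(\eta m)}\,\mathrm{poly}(m)$ samples suffice under arbitrary corruptions of mass $\eta$. For some classes, $2^{\Omega(\eta m)}$ samples are necessary.
\end{abstract}

\section{Introduction}

In distribution learning, we see i.i.d.\ samples from an unknown distribution $p$ and want to approximate it in total variation distance. Prior knowledge takes the form of a class $\cC$. A \emph{realizable} learner may assume that $p\in\cC$. An \emph{agnostic}, or \emph{robust}, learner may not, and its error must be at most a constant multiple of the distance from $p$ to $\cC$, plus an arbitrarily small $\eps$.

Ben-David, Bie, Kamath and Lechner~\cite{BBKL23} proved that these two notions of learnability differ. They also located the cause: learnability survives the addition of probability mass, but not its removal. Their counterexample takes an unlearnable family and attaches to each member a light ``indicator'' point that names it. The indicators make the family learnable, and the adversary can afford to erase them.

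This adversary uses little of its power. The model allows it to inspect the target, tailor a deletion to it, and hide its choice. Instead, it always deletes the same set, namely the set of all indicator points. Telling the learner this set would not help. We call such a corruption a \emph{public deletion}, and ask:
\begin{center}
\emph{If a class is not robustly learnable, is there always a public deletion that defeats it?}
\end{center}

There are reasons to expect a negative answer. A point can be an indicator for one member of the class and an ordinary point for others, so the indicators together may cover the domain. The name of a member can also be split into shares, so that no single point looks informative. Nevertheless, we prove the following.
\begin{itemize}
\item Robustness to public deletions is equivalent to robust learnability.
\item The equivalence has an exponential cost in sample complexity, and we determine the exponent up to a constant factor.
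\end{itemize}

\subsection{Definitions of Learnability}

Let $\X$ be a measurable space and $\Delta(\X)$ the set of distributions on it. All subsets of $\X$ that we consider are measurable. Learners may be randomized and improper, and they know the accuracy and confidence parameters. We write $\dtv(p,\cC)=\inf_{q\in\cC}\dtv(p,q)$, and ``$h$ is within $r$ of $q$'' means $\dtv(h,q)\le r$.

Throughout, $\cC$ is \emph{separable}: it has a countable subset $\{q_1,q_2,\dots\}$ that is dense in total variation distance. Every class on a countable domain is separable, as is every class of Lebesgue densities on $\mathbb{R}^d$. We fix a distribution $\nu$ with $q\ll\nu$ for all $q\in\cC$, for example $\nu=\sum_i2^{-i}q_i$.

The first two notions follow~\cite{BBKL23}.

\begin{definition}[Learnability]
A class is \emph{$r$-weakly learnable} if for every $\delta\in(0,1)$ there are a sample size and a learner that, on samples from any member $q$, outputs a distribution within $r$ of $q$ with probability at least $1-\delta$. It is \emph{learnable} if this holds for every $r>0$.
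\end{definition}

\begin{definition}[Robust learnability]
A class $\cC$ is \emph{$\alpha$-robustly learnable} if for all $\eps,\delta\in(0,1)$ there are a sample size and a learner that, on samples from any $p\in\Delta(\X)$, outputs a distribution within $\alpha\,\dtv(p,\cC)+\eps$ of $p$ with probability at least $1-\delta$. It is \emph{robustly learnable} if this holds for some $\alpha$.
\end{definition}

For $I\subseteq\X$ with $q(I)<1$, let $q|_{I^c}$ denote $q$ conditioned on the complement of $I$. Its distance from $q$ is $q(I)$.

\begin{definition}[Robustness to public deletions]
For $I\subseteq\X$ and $\eta\in(0,1)$, let
\[
\cC_{I,\eta}=\{\,q|_{I^c} : q\in\cC,\ q(I)\le\eta\,\}.
\]
The class $\cC$ is \emph{$\alpha$-robust to public deletions} if $\cC_{I,\eta}$ is $(\alpha\eta+\eps)$-weakly learnable for all $I$, $\eta$ and $\eps>0$.
\end{definition}

This definition involves only realizable learning problems. Both the learner and its sample size may depend on $I$ in an arbitrary way.

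\subsection{Results and Techniques}

Our main result answers the question above positively.

\begin{theorem}[Informal]\label{thm:inf-main}
A separable class is robustly learnable if and only if it is robust to public deletions.
\end{theorem}

This is a converse to the construction of~\cite{BBKL23}. Suppose that $\cC$ is learnable but not robustly learnable. Then for every $\alpha$ there are $I$ and $\eta$ such that $\cC_{I,\eta}$ is not $\alpha\eta$-weakly learnable. The corresponding members of $\cC$ have the form
\[
q=(1-q(I))\,q|_{I^c}+q(I)\,q|_I,\qquad q(I)\le\eta .
\]
So \emph{every} separable counterexample contains a subclass obtained from an unlearnable family by attaching light tags, all supported on one set that the family avoids. The tags need not be point masses.

Theorem~\ref{thm:inf-main} rests on a quantitative reduction, whose cost is exponential in the number of sample points that the deletion may affect.

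\begin{theorem}[Informal]\label{thm:inf-upper}
Suppose that $m$ samples give accuracy $r$ under every public deletion of mass at most $3\eta$. Then $2^{O(\eta m)}\,\mathrm{poly}(m/\eta)$ samples give accuracy $O(r+\eta)$ under arbitrary corruptions of mass less than $\eta$.
\end{theorem}

The learner in this theorem never sees a deleted point. It reasons instead about points that it \emph{might} have seen. It maintains a \emph{decoder}, which maps each point of the domain to a guess for the target. The points that are decoded correctly play the role of indicators. If they have noticeable mass among the surviving points, a few samples reveal the target. Otherwise they form a light set, whose public deletion can be handled by assumption. Evaluating the learner for that deletion on hypothetical samples yields either the target or decoders that are correct on more of the deleted mass, and we recurse.

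The recursion has to know which guesses are correct. It reads this off short sketches of the target, and at the end we try all possible values of the sketches. A dyadic schedule of the recursive calls keeps the exponent linear in $\eta m$. Finally, a gluing argument removes the assumption that one sample size $m$ works for all public deletions.

The exponent cannot be improved.

\begin{theorem}[Informal]\label{thm:inf-lower}
For every $\eta\le1/10$ and all large $m$, there is a class whose members can be identified exactly from $m$ samples under every public deletion of mass at most $1/10$, but which needs $2^{\Omega(\eta m)}$ samples for constant accuracy under subtractive corruptions of mass $\eta$.
\end{theorem}

Here each member carries $\Theta(\eta m)$ tags of very different rarity. A light set can hide the tags of a given rarity for only a limited number of members. Among those members, the next more common tag already identifies the target.

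The formal versions of these statements are Theorems~\ref{thm:main}, \ref{thm:upper} and~\ref{thm:lower}. All of them concern sample complexity, and we make no claims about running time.

\subsection{Related Work}

The closest result is the theorem of~\cite{BBKL23} that robustness to all subtractive corruptions implies robust learnability. Its hypothesis requires a single learner that handles unknown, target-dependent deletions. Theorem~\ref{thm:inf-main} obtains robust learnability, with a larger constant, from a separate learner for each known, target-independent deletion. The counterexample of~\cite{BBKL23} builds on work of Lechner and Ben-David~\cite{LB23}. Lechner, Bie and Kamath~\cite{LBK25} study the same class under adaptive adversaries, and point out that their subtractive adversary does not need to know the target. We show that target-independent deletions defeat every separable class that is not robustly learnable.

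Other comparisons of adversaries concern what they know about the \emph{sample}, or which operations they may perform. Blanc and Valiant~\cite{BV25} show that, for subtractive corruptions, an adversary that sees the sample increases the sample complexity only polynomially. Vallinayagam, Pensia and Jog~\cite{VPJ26} compare additive, subtractive and general corruptions for binary hypothesis testing. Generic reductions for distribution learning also appear in recent work on privacy~\cite{AAB26}, whose agnostic result assumes an agnostic learner to begin with.

Known and unknown deletion sets are a central theme of truncated statistics. For Gaussians, the parameters can be recovered under an arbitrary known truncation, but not under an arbitrary unknown one~\cite{DGTZ18}. Positive results for unknown truncation restrict both the distributions and the truncation set~\cite{KTZ19,LMZ24}. That literature seeks vanishing error. We allow error proportional to the deleted mass, and obtain an equivalence for all separable classes and all sets.

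Several of our tools are borrowed. Building a finite list and then selecting from it is the pattern of~\cite{ABH20,HKLM22,BBKL23}, and the enumeration of subsamples in Section~\ref{sec:lift} is from~\cite{BBKL23}. Our sketch is a version of the parity sketch of Kushilevitz, Ostrovsky and Rabani~\cite{KOR00}. Fixing points one at a time and examining their completions is reminiscent of the container method~\cite{KW82}. The gluing argument adapts Rosenthal's disjointification lemma~\cite{Ros70}, and taking weak limits of decision procedures is classical~\cite{LeCam86}.

\section{Robustness to Public Deletions Implies Robust Learnability}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf-main}]\label{thm:main}
Let $\cC$ be separable and $\alpha\ge0$.
\begin{itemize}
\item If $\cC$ is $\alpha$-robustly learnable, then it is $\alpha$-robust to public deletions.
\item If $\cC$ is $\alpha$-robust to public deletions, then it is $(6\alpha+9)$-robustly learnable.
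\end{itemize}
\end{theorem}

In the proof it is convenient to let deleted points leave a blank. Define $c_I(x)=x$ for $x\notin I$ and $c_I(x)=\bot$ for $x\in I$. An \emph{$I$-censored sample} of $q$ is $c_I(x)$ with $x\sim q$.

\begin{definition}[Harmless set]\label{def:harmless}
A set $I$ is \emph{$(m,\eta,r)$-harmless} for a class $\cF$ if there is an algorithm $A_I$ with the following property. For every $q\in\cF$ with $q(I)\le\eta$, given $m$ independent $I$-censored samples of $q$, it outputs a distribution within $r$ of $q$ with probability at least $2/3$.
\end{definition}

We need two ingredients. The first is the quantitative reduction, proved in Section~\ref{sec:upper}.

\begin{theorem}[Formal version of Theorem~\ref{thm:inf-upper}]\label{thm:upper}
Let $m\ge1$, $r\ge0$ and $0<\gamma\le\eta\le1/2$. Suppose that every $I$ with $\nu(I)\le\gamma$ is $(m,\eta+2\gamma,r)$-harmless for every finite subclass of $\cC$. Then for every $\delta\in(0,1)$ there is an algorithm that, on samples from any $p$ with $\dtv(p,\cC)<\eta$, outputs a list which contains a distribution within $2r+\eta+3\gamma$ of $p$ with probability at least $1-\delta$. Its sample size and the logarithm of its list size are at most
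\[
2^{O(\eta m)}\,(m/\gamma)^{O(1)}\log(2/\delta).
\]
With a sample size of the same form, one can output a single distribution within $6r+3\eta+10\gamma$ of $p$ with probability at least $1-\delta$.
\end{theorem}

The second ingredient supplies a sample size that does not depend on $I$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $0<\eta<\eta'<1$ and $r\ge0$. Suppose that for every $I$ there are a number $m(I)$ and an algorithm that, given $m(I)$ independent $I$-censored samples of any $q\in\cC$ with $q(I)\le\eta'$, outputs a distribution within $r$ of $q$ with probability at least $5/6$. Then there are $m$ and $\gamma>0$ such that every $I$ with $\nu(I)\le\gamma$ is $(m,\eta,r)$-harmless for every finite subclass of $\cC$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The first item holds because every member of $\cC_{I,\eta}$ is within $\eta$ of a member of $\cC$.

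For the second, fix $\eps,\delta\in(0,1)$ and let $\lambda=\eps/(24\alpha+43)$. Let $\eta\in(0,1/2]$ be a multiple of $\lambda$, and put
\[
\eta'=\eta+3\lambda<1,\qquad r=(\alpha+1)\eta'+\lambda .
\]
Consider any $I$ and any $q\in\cC$ with $q(I)\le\eta'$. An $I$-censored sample of $q$ is not blank with probability at least $1-\eta'$, and it is then distributed as $q|_{I^c}$. So we can discard the blanks and run an $(\alpha\eta'+\lambda)$-weak learner for $\cC_{I,\eta'}$. With a large enough sample size, independent of $q$, the result is within $r$ of $q$ with probability at least $5/6$.

Lemma~\ref{lem:glue} now gives $m$ and $\gamma$ such that every $I$ with $\nu(I)\le\gamma$ is $(m,\eta+2\lambda,r)$-harmless for every finite subclass. We may assume $\gamma\le\lambda$, so Theorem~\ref{thm:upper} applies. Whenever $\dtv(p,\cC)<\eta$, it yields a list of bounded size that, with probability at least $1-\delta/2$, contains a distribution $h$ with
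\[
\dtv(h,p)\le 2r+\eta+3\gamma\le(2\alpha+3)\eta+(6\alpha+11)\lambda .
\]

The robust learner forms the union of these lists over the finitely many values of $\eta$. It then applies hypothesis selection (Theorem~\ref{thm:yatracos}) on fresh samples, with accuracy $\lambda$ and failure probability $\delta/2$. Let $\mathrm{opt}=\dtv(p,\cC)$. If $\mathrm{opt}\ge1/9$, every output is acceptable. Otherwise one of the values of $\eta$ satisfies $\mathrm{opt}<\eta\le\mathrm{opt}+\lambda$. With probability at least $1-\delta$, the error is then at most
\[
3\bigl((2\alpha+3)\,\mathrm{opt}+(8\alpha+14)\lambda\bigr)+\lambda=(6\alpha+9)\,\mathrm{opt}+\eps. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:glue}}

\begin{proof}
Suppose that the conclusion fails. Then for every $k$ there is a set $I_k$, of arbitrarily small $\nu$-measure, that is not $(k,\eta,r)$-harmless for some finite subclass $\cF_k$. We may assume $q(I_k)\le\eta$ for all $q\in\cF_k$. The vectors of success probabilities of randomized algorithms form a convex subset of $\mathbb{R}^{\cF_k}$ that misses $[2/3,\infty)^{\cF_k}$. A separating hyperplane gives a prior $\pi_k$ on $\cF_k$ such that
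\begin{equation}\label{eq:hard}
\Pr[\text{the output is within $r$ of $q$}]\le 2/3
\end{equation}
for every algorithm that receives $k$ independent $I_k$-censored samples of $q\sim\pi_k$.

Let $\mu_k=\E_{q\sim\pi_k}[q]$. Since $\mu_k\ll\nu$, we can choose the sets one after another so that $\mu_j(I_k)\le2^{-k}$ for all $j<k$. The sets $I'_k=I_k\setminus\bigcup_{l>k}I_l$ are pairwise disjoint, and $\mu_k(I_k\setminus I'_k)\le2^{-k}$.

Let $\theta=(\eta'-\eta)/40$, and let $J$ contain each positive integer independently with probability $\theta$. Put $O_k=\bigcup_{j\in J\setminus\{k\}}I'_j$. By disjointness, $\E[\mu_k(O_k)]\le\theta$. Call $k$ \emph{good} if $k\in J$ and $\mu_k(O_k)\le2\theta$. These two events are independent, so by Markov's inequality each $k$ is good with probability at least $\theta/2$. By the reverse Fatou lemma, infinitely many $k$ are good with positive probability. Fix such a $J$, and let $I=\bigcup_{j\in J}I'_j$.

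Take a good $k\ge m(I)$ and draw $q\sim\pi_k$. Since $I\subseteq I_k\cup O_k$, Markov's inequality gives $q(I)\le\eta'$ with probability at least $19/20$. Given $k$ independent $I_k$-censored samples, keep the first $m(I)$, blank out those that lie in $I$, and run the algorithm for $I$. Its input equals the $I$-censoring of the underlying points unless one of them lies in $I_k\setminus I\subseteq I_k\setminus I'_k$. Hence it succeeds with probability at least
\[
\tfrac{19}{20}\cdot\tfrac56-m(I)\,2^{-k}.
\]
For large good $k$, this contradicts~\eqref{eq:hard}.
\end{proof}

\section{An Exponential Overhead Suffices}\label{sec:upper}

The core of Theorem~\ref{thm:upper} is a statement about finite domains, with bounds that depend on neither the domain nor the class.

\begin{lemma}\label{lem:finite}
Let $m\ge1$ and $0<\gamma\le\eta\le1/2$. There are $n$ and $\ell$, depending only on $m,\eta,\gamma$ and satisfying $n,\log\ell\le2^{O(\eta m)}(m/\gamma)^{O(1)}$, such that the following holds.

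Let $\X$ be finite, $\cF\subseteq\Delta(\X)$, $\nu\in\Delta(\X)$ and $r\ge0$. Suppose that every $I$ with $\nu(I)\le\gamma$ is $(m,\eta+2\gamma,r)$-harmless for $\cF$, with success probability $1/2$ in place of $2/3$. Then there is an algorithm that takes $n$ samples from $p$ and outputs at most $\ell$ distributions, such that for every $q\in\cF$ with $\dtv(p,q)\le\eta$, one of them is within $r+\gamma$ of $q$ with probability at least $2/3$.
\end{lemma}

We describe the algorithm in Section~\ref{sec:algo}, analyze it in Section~\ref{sec:analysis}, and pass to separable classes in Section~\ref{sec:lift}.

\subsection{The Recursive Learner}\label{sec:algo}

Let $T=2^s$ be the power of two with $100m\le T<200m$, and set
\[
K=\lfloor2\eta T\rfloor+1,\qquad
\beta=\frac{1}{3T^{2K}},\qquad
L=\Bigl\lceil\frac{2T}{\gamma^{2}}\ln\frac1\beta\Bigr\rceil,\qquad
\xi=\frac{\gamma}{2T4^K},\qquad
\sigma=\frac{\beta}{3L}.
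\]
Fix an algorithm $A_I$ for each $I$ as in the hypothesis, choosing it arbitrarily if $\nu(I)>\gamma$.

\paragraph{Sketches.}
For now, we let the learner receive advice about $q$. To \emph{take a sketch}, it draws a fresh random map $\Psi$ from Lemma~\ref{lem:sketch} and is told the string $\Psi(q)$, of length $b=O(\xi^{-2}\log(2/\sigma))$. It can then compute an estimate $\hat d(h)$ for every $h\in\Delta(\X)$. For each fixed $h$,
\[
\Pr\bigl[\,|\hat d(h)-\dtv(h,q)|>\xi\,\bigr]\le\sigma .
\]
To \emph{select} among some candidates, the learner takes a sketch and picks a candidate that minimizes $\hat d$. With at most $3L$ candidates, the selected one is at most $2\xi$ farther from $q$ than the best one, except with probability $\beta$.

\paragraph{The schedule.}
For $u\in\{1,\dots,T-1\}$, define $i(u)\in\{1,\dots,s\}$ so that $2^{s-i(u)}$ is the largest power of two dividing $u$. Exactly $2^{i-1}$ values of $u$ have $i(u)=i$. Let $N_k=0$ for $k\le0$, and for $k\ge1$ let
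\begin{equation}\label{eq:N}
N_k=3+\sum_{u=1}^{T-1}\bigl(1+N_{k-i(u)}\bigr)=T+2+\sum_{i=1}^s2^{i-1}N_{k-i}.
\end{equation}
Since $\sum_{i\ge1}2^{i-1}4^{-i}=1/2$ and $T+2\le T4^k/2$, induction gives $N_k\le T4^k$.

\paragraph{The procedure.}
A \emph{decoder} is a map $D:\X\to\Delta(\X)$. The procedure $P_k(D,t)$ takes a decoder and a radius $t$. For $k\le0$ it returns an arbitrary fixed distribution. For $k\ge1$ it does the following, where juxtaposition denotes concatenation of sequences.

\begin{enumerate}
\item Take a sketch. Let $I=\{y:\hat d(D(y))\le t+\xi\}$ and $\Sigma=(\X\setminus I)\cup\{\bot\}$.

\item For each $z\in\Sigma^m$, select $F_0(z)$ among the outputs of $L$ independent runs of $A_I(z)$. For shorter sequences $z$ over $\Sigma$, let $F_0(z)$ be an arbitrary fixed distribution. Put $t_0=t+2\xi$.

\item For $u=1,\dots,T-1$, perform the following \emph{round}. Draw fresh samples $x_1,\dots,x_L$ from $p$. For each $z$ of length less than $m$, define the decoder
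\[
D_{u,z}(y)=\begin{cases}D(y)&\text{if }y\in I,\\ F_{u-1}(zy)&\text{if }y\notin I,\end{cases}
\]
and select $F_u(z)$ among the $L+3$ candidates
\[
F_{u-1}(z),\qquad F_{u-1}(z\bot),\qquad F_{u-1}(z\,c_I(x_l))\ \ (1\le l\le L),\qquad P_{k-i(u)}(D_{u,z},t_{u-1}).
\]
For $z$ of length $m$, let $F_u(z)=F_0(z)$. Put $t_u=t_{u-1}+2\xi\,(1+N_{k-i(u)})$.

\item Draw $L$ fresh points from $p$ and $L$ from $\nu$. Select the output among the values of $D$ at these points and $F_{T-1}(\varnothing)$, where $\varnothing$ is the empty sequence.
\end{enumerate}

Within Step~2, and within each round, \emph{all sequences $z$ share the same samples, sketches and coins}, including those used by the recursive call. Different steps and rounds use independent ones. Thus $P_k$ is a deterministic function of $(D,t)$, of $N_k$ sketches, of at most $LN_k$ samples from $p$, and of its own coins. For each fixed $z$, the recursive call in round $u$ uses randomness that is independent of its arguments. We will never need independence between different sequences $z$.

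\subsection{Proof of Lemma~\ref{lem:finite}}\label{sec:analysis}

Fix $q\in\cF$ and $p$ with $\dtv(p,q)\le\eta$. The points that the adversary has essentially removed are
\[
R=\{y:p(y)<\gamma\,q(y)\}.
\]
Since $(1-\gamma)q(R)\le q(R)-p(R)\le\eta$, we have $q(R)\le\eta+\gamma$. Moreover, $p(W)\ge\gamma\,q(W\setminus R)$ for every set $W$.

The index $k$ measures how much of $R$ the decoder still gets wrong. Let $\beta_k=T^{2\max\{k,0\}}\beta$.

\begin{claim}\label{claim:rec}
Suppose that $t\ge r$ and $q\bigl(\{y\in R:\dtv(D(y),q)>t\}\bigr)<k/T$. Then $P_k(D,t)$ returns a distribution within $t+2\xi N_k$ of $q$ with probability at least $1-\beta_k$.
\end{claim}

\begin{proof}
We use induction on $k$. For $k\le0$ the hypothesis cannot hold. Let $k\ge1$, and define
\[
H=\{y:\dtv(D(y),q)\le t\},\qquad H^+=\{y:\dtv(D(y),q)\le t+2\xi\}.
\]
Suppose first that $q(H^+\setminus R)\ge\gamma/2$ or $\nu(H^+)\ge\gamma/2$. Then Step~4 draws a point of $H^+$ except with probability $e^{-L\gamma^2/2}\le\beta$. So the output is within $t+4\xi$ of $q$ except with probability $2\beta$, as required. From now on, assume that both quantities are less than $\gamma/2$.

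\medskip\noindent\emph{The set $I$ is harmless.}
Let $E$ be the set of points $y$ for which the estimate $\hat d(D(y))$ in Step~1 is off by more than $\xi$. The expectation of $q(E)+\nu(E)$ is at most $2\sigma$. Hence $q(E)+\nu(E)\le\gamma/T$ except with probability $2\sigma T/\gamma\le\beta$. Fix an outcome of Step~1 for which this holds. From $H\setminus E\subseteq I\subseteq H^+\cup E$ we get
\begin{equation}\label{eq:I}
\nu(I)\le\gamma,\qquad q(I)\le\eta+2\gamma,\qquad q\bigl(R\setminus(H\cap I)\bigr)<\frac{k+1}{T}.
\end{equation}
Let $Z_1,\dots,Z_m$ be independent $I$-censored samples of $q$, and write $Z_{\le j}=(Z_1,\dots,Z_j)$. They appear only in the analysis and are independent of the rest of the procedure. Call $z\in\Sigma^m$ \emph{promising} if $A_I(z)$ is within $r$ of $q$ with probability at least $1/4$. By~\eqref{eq:I}, $A_I(Z_{\le m})$ is within $r$ of $q$ with probability at least $1/2$. Therefore
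\begin{equation}\label{eq:promising}
\Pr[Z_{\le m}\text{ is promising}]\ge1/3 .
\end{equation}

\medskip\noindent\emph{Two rules.}
Say that $z$ is \emph{solved at time $u$} if $F_u(z)$ is within $t_u$ of $q$. For $z$ of length less than $m$, let
\[
W_u(z)=\{y\in\X: z\,c_I(y)\text{ is solved at time }u\}.
\]
Call $z$ \emph{faulty} if it violates the rule for its length.
\begin{itemize}
\item[(a)] If $z$ has length $m$ and is promising, then it is solved at time $0$.
\item[(b)] If $z$ has length less than $m$, then for every $u\in\{1,\dots,T-1\}$ the following holds. If $z$ is solved at time $u-1$, or if $q(W_{u-1}(z))\ge(i(u)+2)/T$, then $z$ is solved at time $u$.
\end{itemize}
A fixed $z$ violates (a) with probability at most $(3/4)^L+\beta\le2\beta$.

For (b), fix $z$ and $u$, condition on everything before round $u$, and assume that the premise holds. Write $W=W_{u-1}(z)$ and $i=i(u)$. If $z$ or $z\bot$ is solved at time $u-1$, then some candidate is within $t_{u-1}$ of $q$. Otherwise $W\cap I=\emptyset$ and $q(W)\ge(i+2)/T$, and there are two cases.
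\begin{itemize}
\item Suppose that $q(W\setminus R)\ge1/T$. Then some $x_l$ lies in $W$ except with probability $e^{-L\gamma/T}\le\beta$. This again gives a candidate within $t_{u-1}$ of $q$.
\item Suppose that $q(W\cap R)\ge(i+1)/T$. The decoder $D_{u,z}$ is within $t_{u-1}$ of $q$ on both of the disjoint sets $H\cap I$ and $W$. By~\eqref{eq:I}, the rest of $R$ has $q$-mass less than $(k-i)/T$. By induction, the recursive call is within $t_{u-1}+2\xi N_{k-i}$ of $q$ except with probability $\beta_{k-1}$.
\end{itemize}
The selection loses another $2\xi$ and fails with probability at most $\beta$. So (b) fails in round $u$ with probability at most $2\beta_{k-1}$. Altogether, each fixed $z$ is faulty with probability at most $2T\beta_{k-1}$.

Consider the quantity
\[
\phi=\sum_{j=0}^m\Pr_{Z}[Z_{\le j}\text{ is faulty}],
\]
which depends on the randomness of Steps~2 and~3. We have $\E[\phi]\le2(m+1)T\beta_{k-1}\le\beta_k/25$. Hence $\phi\le1/5$ except with probability $\beta_k/5$. Fix an outcome with $\phi\le1/5$.

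\medskip\noindent\emph{The empty sequence is solved.}
Let $\tau(z)$ be the least $u\in\{0,\dots,T\}$ such that $z$ is solved at all times $u,\dots,T-1$. Thus $\tau(z)=T$ exactly when $z$ is not solved at time $T-1$. We show that one more point lowers $\tau$ only slightly on average.

Let $z$ have length less than $m$ and not be faulty. For $1\le i\le s$, let
\[
Y_i=\{y:\tau(z)-\tau(z\,c_I(y))>2^{s-i}\}.
\]
We claim that $q(Y_i)<(i+2)/T$. Suppose not. Then $Y_i$ is nonempty, so the $2^{s-i}$ consecutive integers $\tau(z)-2^{s-i},\dots,\tau(z)-1$ all lie in $\{1,\dots,T-1\}$. One of them, say $u$, is a multiple of $2^{s-i}$, and so $i(u)\le i$. Every $y\in Y_i$ has $\tau(z\,c_I(y))\le u-1$, so $Y_i\subseteq W_{u-1}(z)$. By (b), $z$ is solved at time $u$ and at all later times. This contradicts $u<\tau(z)$.

Since $\tau$ takes values in $[0,2^s]$, splitting the decrease into dyadic ranges gives
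\[
\E_{y\sim q}\bigl[\tau(z)-\tau(z\,c_I(y))\bigr]\le1+\sum_{i=1}^s2^{s-i+1}\,\frac{i+2}{T}\le1+2\sum_{i\ge1}\frac{i+2}{2^{i}}=9 .
\]
For faulty $z$, the left side is at most $T$. A promising $z$ that is not faulty has $\tau(z)=0$, by (a) and because the radii $t_u$ increase. Together with~\eqref{eq:promising}, these facts give
\begin{align*}
\tau(\varnothing)&=\E[\tau(Z_{\le m})]+\sum_{j=0}^{m-1}\E\bigl[\tau(Z_{\le j})-\tau(Z_{\le j+1})\bigr]\\
&\le\tfrac23T+9m+T\phi\le\bigl(\tfrac23+\tfrac9{100}+\tfrac15\bigr)T<T .
\end{align*}
So $F_{T-1}(\varnothing)$ is within $t_{T-1}$ of $q$. By~\eqref{eq:N}, $t_{T-1}=t+2\xi(N_k-2)$. The selection in Step~4 loses $2\xi$ and fails with probability at most $\beta$. The total failure probability is at most $\beta+\beta_k/5+\beta\le\beta_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $D$ be any fixed decoder. Since $q(R)\le2\eta<K/T$, Claim~\ref{claim:rec} applies to $P_K(D,r)$. Its output is within $r+2\xi N_K\le r+\gamma$ of $q$ with probability at least $1-\beta_K=2/3$.

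The procedure accesses $q$ only through its $bN_K$ bits of advice. The list learner draws the samples, the maps $\Psi$ and the coins once. It then runs $P_K(D,r)$ with every possible advice string and outputs all the results. We may therefore take $n=LN_K$ and $\log_2\ell=bN_K$. Since $K\le400\eta m+1$, both are at most $2^{O(\eta m)}(m/\gamma)^{O(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:lift}

\begin{proof}
Let $\{q_1,q_2,\dots\}$ be dense in $\cC$, and take $n$ and $\ell$ from Lemma~\ref{lem:finite}. Call a set of indices \emph{separated} if $\dtv(q_i,q_j)>2r+3\gamma$ for all distinct $i,j$ in it.

\medskip\noindent\emph{Finite subclasses.}
Fix $k$, and let $\zeta=\min\{\gamma/2,1/(6m)\}$. Approximating the densities of $q_1,\dots,q_k$ by simple functions, we find a finite partition $\Pi$ of $\X$ into cells of positive $\nu$-measure such that
\[
\tilde q_i=\sum_{B\in\Pi}q_i(B)\,\nu|_B
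\]
is within $\zeta$ of $q_i$ for all $i\le k$. Write $\bar\mu$ for the distribution that $\mu$ induces on $\Pi$. Then
\begin{equation}\label{eq:bar}
\dtv(\bar q_i,\bar q_j)=\dtv(\tilde q_i,\tilde q_j)\ge\dtv(q_i,q_j)-\gamma .
\end{equation}
Let $I$ be a union of cells with $\nu(I)\le\gamma$. Given $m$ censored samples of $\bar q_i$, replace each observed cell $B$ by a draw from $\nu|_B$. This produces $I$-censored samples of $\tilde q_i$, whose joint law is within $m\zeta\le1/6$ of that for $q_i$. Run $A_I$ on them and map its output $h$ to $\bar h$. If $q_i(I)\le\eta+2\gamma$, then $\bar h$ is within $r$ of $\bar q_i$ with probability at least $1/2$. So Lemma~\ref{lem:finite} applies to $\{\bar q_1,\dots,\bar q_k\}$ and $\bar\nu$.

For $x\in\X^n$ and $i\le k$, let $f_{k,i}(x)$ be the probability that the resulting algorithm, run on the cells of $x$, lists a distribution within $r+\gamma$ of $\bar q_i$. Then:
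\begin{itemize}
\item[(i)] $\int f_{k,i}\,dp^n\ge2/3$ whenever $\dtv(p,q_i)\le\eta$;
\item[(ii)] $\sum_{i\in V}f_{k,i}(x)\le\ell$ for every separated $V\subseteq\{1,\dots,k\}$.
\end{itemize}
Item (ii) holds because, by~\eqref{eq:bar}, no list element can serve two indices of $V$.

\medskip\noindent\emph{The whole class.}
By weak compactness in $L^2(\nu^n)$ and a diagonal argument, there is a subsequence of $k$ along which $f_{k,i}$ converges weakly to some $f_i:\X^n\to[0,1]$, for every $i$. The functions are uniformly bounded, so their integrals against any element of $L^1(\nu^n)$ also converge. Hence $f_i$ satisfies (i) for all $p\ll\nu$. The countably many inequalities (ii), one for each finite separated $V$, hold for the $f_i$ outside one $\nu^n$-null set. On that set we redefine every $f_i$ to be zero.

Given $x\in\X^n$, scan the indices in increasing order and greedily build a maximal separated subset of $\{i:f_i(x)\ge1/3\}$. Let $\Lambda(x)$ be the corresponding list of distributions. By (ii), $|\Lambda(x)|\le3\ell$. If $p\ll\nu$ and $\dtv(p,q_i)\le\eta$, then (i) gives $f_i(x)\ge1/3$ with probability at least $1/2$ over $x\sim p^n$. In that event, $\Lambda(x)$ contains a distribution within $2r+3\gamma$ of $q_i$.

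\medskip\noindent\emph{Arbitrary $p$ and high confidence.}
Let $\dtv(p,\cC)<\eta$, and choose $i$ with $\rho=\dtv(p,q_i)\le\eta$. Let $p'=(p\wedge q_i)/(1-\rho)$ be the normalized common part of $p$ and $q_i$. Then $p'\ll\nu$ and $\dtv(p',q_i)\le\eta$. Moreover, $p$ is a mixture that gives $p'$ weight $1-\rho\ge1/2$.

Let $g=\lceil\log_2(2/\delta)\rceil$. The algorithm draws $16ng$ samples from $p$ and outputs the union of $\Lambda(x)$ over all subsequences $x$ of length $n$. This list has size at most $3\ell\cdot2^{16ng}$. By a Chernoff bound, at least $ng$ samples come from the component $p'$, except with probability $e^{-ng}\le\delta/2$. They form $g$ independent blocks of length $n$, and $\Lambda$ fails on all of these with probability at most $2^{-g}\le\delta/2$. Otherwise the list contains a distribution within $2r+3\gamma+\eta$ of $p$.

For the last statement of the theorem, run this algorithm with $\delta/2$ and apply Theorem~\ref{thm:yatracos} to its list, on fresh samples, with accuracy $\gamma$ and failure probability $\delta/2$.
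\end{proof}

\section{An Exponential Overhead Is Necessary}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf-lower}]\label{thm:lower}
Let $0<\eta\le1/10$, and let $m$ be an integer with $k=\lfloor\eta m/400\rfloor\ge1$. There is a finite class $\cQ=\{q_1,\dots,q_M\}$ on a finite domain, with each $q_a$ of the form $(1-\eta)p_a+\eta w_a$ for distributions $p_a$ and $w_a$, such that:
\begin{itemize}
\item for every set $I$, there is a learner that, given $m$ samples from $q_a|_{I^c}$ for any $a$ with $q_a(I)\le1/10$, outputs $q_a$ with probability at least $9/10$;
\item every learner that, for all $a$, given $n$ samples from $p_a$, outputs $h$ with $\dtv(h,p_a)<1/4$ with probability at least $1/2$, has $n\ge2^k$.
\end{itemize}
\end{theorem}

By a majority vote, $\cQ$ is $10$-robust to public deletions with $O(m\log(2/\delta))$ samples, uniformly over the deleted set and the accuracy. In contrast, $\alpha$-robust learning with $\alpha\eta+\eps<1/4$ needs $2^{\lfloor\eta m/400\rfloor}$ samples.

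To compare with Theorem~\ref{thm:upper}, note that if $q_a(I)\le1/10$, then $2m$ censored samples include at least $m$ that are not blank with probability at least $4/5$. So every set is $(2m,1/10,0)$-harmless for $\cQ$. For $\gamma=\eta\le1/60$, Theorem~\ref{thm:upper} gives error at most $13\eta<1/4$ from $2^{O(\eta m)}m^{O(1)}$ samples. Its exponent is therefore optimal up to a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $m\ge4000$. Define
\[
\rho_0=\frac12,\qquad\rho_1=\frac1{200m^3},\qquad\rho_{j+1}=\rho_j^2\quad(1\le j\le k),\qquad M=\frac1{\rho_{k+1}}=(200m^3)^{2^k}.
\]
The domain consists of all binary arrays $x=(x_{a,j})$ with $a\in[M]$ and $0\le j\le k$. Let $\mu$ be the product distribution under which $x_{a,j}=1$ with probability $\rho_j$. Let $\mu_{a,j}$ be $\mu$ conditioned on $x_{a,j}=1$. Set
\[
p_a=\mu_{a,0},\qquad w_a=\frac1k\sum_{j=1}^k\mu_{a,j},\qquad q_a=(1-\eta)p_a+\eta w_a .
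\]
Since $p_a$ and $w_a$ overlap, $\dtv(p_a,q_a)<\eta$. The two items are Claims~\ref{claim:public} and~\ref{claim:secret} below.
\end{proof}

\begin{claim}\label{claim:public}
The first item of Theorem~\ref{thm:lower} holds.
\end{claim}

\begin{proof}
Fix $I$, and let $a$ satisfy $q_a(I)\le1/10$. Then $\mu_{a,0}(I)\le1/9$, so $\mu(I)\le\frac12+\frac12\cdot\frac19<\frac58$. For $1\le j\le k$, let
\[
B_j=\{b\in[M]:\mu_{b,j}(I)\ge7/8\}
\]
be the set of members whose $j$-th tag is mostly deleted, and let $B_{k+1}=[M]$. The learner knows $I$, so it knows these sets.

For fixed $j\le k$, the functions $(x_{b,j}-\rho_j)/\sqrt{\rho_j(1-\rho_j)}$, $b\in[M]$, are orthonormal and centered under $\mu$. For $b\in B_j$, the inner product of this function with $\mathbf 1_I$ is
\[
\sqrt{\frac{\rho_j}{1-\rho_j}}\,\bigl(\mu_{b,j}(I)-\mu(I)\bigr)\ge\frac{\sqrt{\rho_j}}4 .
\]
The variance of $\mathbf 1_I$ is at most $1/4$, so Bessel's inequality gives
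\begin{equation}\label{eq:bessel}
|B_j|\le4/\rho_j .
\end{equation}
This also holds for $j=k+1$, by the choice of $M$.

The learner \emph{flags} an index $b$ if one of the following holds.
\begin{itemize}
\item[(1)] For some $1\le j\le k$, we have $b\in B_{j+1}$, and at least three sample points have $x_{b,j}=1$.
\item[(2)] We have $b\in B_1$, and at least $3m/4$ sample points have $x_{b,0}=1$.
\end{itemize}
It outputs $q_b$ for any flagged $b$. Let $p=q_a|_{I^c}$, so that $p\le\frac{10}9q_a$.

\medskip\noindent\emph{No wrong index is flagged.}
For $b\ne a$ we have $q_a(x_{b,j}=1)=\rho_j$, and so $p(x_{b,j}=1)\le\frac{10}9\rho_j$. By~\eqref{eq:bessel}, the probability that (1) flags some $b\neq a$ is at most
\[
\sum_{j=1}^k\frac4{\rho_j^2}\binom m3\Bigl(\frac{10\rho_j}9\Bigr)^3\le m^3\sum_{j=1}^k\rho_j\le\frac1{100}.
\]
Also $p(x_{b,0}=1)\le\frac59=\frac34-\frac7{36}$. By Hoeffding's inequality and~\eqref{eq:bessel}, the probability that (2) flags some $b\ne a$ is at most $800m^3e^{-m/14}\le1/100$.

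\medskip\noindent\emph{The index $a$ is flagged.}
Suppose that $a\in B_1$. We have $p(x_{a,0}=0)\le\frac{10}9\cdot\frac\eta2\le\frac1{18}=\frac14-\frac7{36}$. So (2) flags $a$ except with probability $e^{-m/14}\le1/100$.

Otherwise, let $j\le k$ be the largest index with $a\notin B_j$. Then $a\in B_{j+1}$, and
\[
p(x_{a,j}=1)\ge\frac\eta k\,\mu_{a,j}(I^c)\ge\frac\eta{8k}\ge\frac{50}m .
\]
By Chebyshev's inequality, (1) flags $a$ except with probability $50/48^2<3/100$. In either case, the total failure probability is less than $1/10$.
\end{proof}

\begin{claim}\label{claim:secret}
The second item of Theorem~\ref{thm:lower} holds.
\end{claim}

\begin{proof}
The density of $p_a$ with respect to $\mu$ is $2x_{a,0}$. Hence $p_a^n\le2^n\mu^n$, and $\dtv(p_a,p_b)=1/2$ for $a\ne b$. Let $G_a$ be the event that the output is at distance less than $1/4$ from $p_a$. These events are disjoint, so
\[
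\frac M2\le\sum_{a=1}^M\Pr_{p_a^n}[G_a]\le2^n\sum_{a=1}^M\Pr_{\mu^n}[G_a]\le2^n .
\]
Therefore $n\ge2^k\log_2(200m^3)-1\ge2^k$.
\end{proof}

\section{Conclusions}

For separable classes, robust learnability is decided by realizable problems alone, namely those obtained by deleting a fixed light set. The mechanism behind the counterexample of~\cite{BBKL23} is thus present in every separable counterexample. Secret deletions do not change which classes are robustly learnable, but they can raise the sample complexity from $m$ to $2^{\Theta(\eta m)}$. We leave open the best constant in place of $6\alpha+9$, and whether the equivalence extends to classes that are not separable.

\begin{thebibliography}{HKLM22}

\bibitem[AAB+26]{AAB26}
M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal.
Actually, all learnable distribution classes are privately learnable.
arXiv:2610.28878, 2026.

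\bibitem[ABH+20]{ABH20}
H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan.
Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes.
\emph{Journal of the ACM}, 67(6), 2020.

\bibitem[BBKL23]{BBKL23}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner.
Distribution learnability and robustness.
In \emph{NeurIPS}, 2023. arXiv:2406.17814.

\bibitem[BV25]{BV25}
G.~Blanc and G.~Valiant.
Adaptive and oblivious statistical adversaries are equivalent.
In \emph{STOC}, 2025. arXiv:2410.13548.

\bibitem[DGTZ18]{DGTZ18}
C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis.
Efficient statistics, in high dimensions, from truncated samples.
In \emph{FOCS}, 2018.

\bibitem[HKLM22]{HKLM22}
M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan.
Realizable learning is all you need.
In \emph{COLT}, 2022.

\bibitem[KOR00]{KOR00}
E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani.
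Efficient search for approximate nearest neighbor in high dimensional spaces.
\emph{SIAM Journal on Computing}, 30(2), 2000.

\bibitem[KTZ19]{KTZ19}
V.~Kontonis, C.~Tzamos, and M.~Zampetakis.
Efficient truncated statistics with unknown truncation.
In \emph{FOCS}, 2019.

\bibitem[KW82]{KW82}
D.~Kleitman and K.~Winston.
On the number of graphs without 4-cycles.
\emph{Discrete Mathematics}, 41(2), 1982.

\bibitem[LB23]{LB23}
T.~Lechner and S.~Ben-David.
Impossibility of characterizing distribution learning -- a simple solution to a long-standing problem.
arXiv:2304.08712, 2023.

\bibitem[LBK25]{LBK25}
T.~Lechner, A.~Bie, and G.~Kamath.
On the learnability of distribution classes with adaptive adversaries.
In \emph{ICML}, 2025. arXiv:2509.05137.

\bibitem[LeC86]{LeCam86}
L.~Le~Cam.
\emph{Asymptotic Methods in Statistical Decision Theory}.
Springer, 1986.

\bibitem[LMZ24]{LMZ24}
J.~H.~Lee, A.~Mehrotra, and M.~Zampetakis.
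Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians.
In \emph{FOCS}, 2024. arXiv:2410.01656.

\bibitem[Ros70]{Ros70}
H.~P.~Rosenthal.
On relatively disjoint families of measures, with some applications to Banach space theory.
\emph{Studia Mathematica}, 37, 1970.

\bibitem[VPJ26]{VPJ26}
S.~Vallinayagam, A.~Pensia, and V.~Jog.
On the sample complexity of robust binary hypothesis testing.
arXiv:2605.24741, 2026.

\bibitem[Yat85]{Yat85}
Y.~Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13(2), 1985.

\end{thebibliography}

\appendix

\section{Additional Preliminaries}

We use the following standard guarantee for hypothesis selection.

\begin{theorem}[\cite{Yat85}; see also Appendix A of~\cite{BBKL23}]\label{thm:yatracos}
Let $\mathcal H$ be a finite set of distributions and $\eps,\delta\in(0,1)$. There is an algorithm that takes $O\bigl((\log|\mathcal H|+\log(1/\delta))/\eps^2\bigr)$ samples from any distribution $p$ and, with probability at least $1-\delta$, outputs a distribution within $3\,\dtv(p,\mathcal H)+\eps$ of $p$.
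\end{theorem}

The next lemma adapts the parity sketch of~\cite{KOR00} to total variation distance. The length of the sketch does not depend on the domain.

\begin{lemma}\label{lem:sketch}
For $\xi,\sigma\in(0,1)$ there is $b=O(\xi^{-2}\log(2/\sigma))$ such that the following holds for every finite $\X$. There are a random map $\Psi:\Delta(\X)\to\{0,1\}^b$ and a function $\mathrm{Est}$ such that, for all $q,h\in\Delta(\X)$,
\[
\Pr\bigl[\,|\mathrm{Est}(\Psi(q),\Psi(h))-\dtv(q,h)|>\xi\,\bigr]\le\sigma .
\]
\end{lemma}

\begin{proof}
Give $\X\times[0,1]$ the product of counting measure and Lebesgue measure, and draw $b$ independent Poisson processes of intensity $1/4$ on it. The $j$-th bit of $\Psi(q)$ is the parity of the number of points of the $j$-th process in $\{(x,v):v\le q(x)\}$.

Let $d=\dtv(q,h)$. The regions for $q$ and $h$ have a symmetric difference of measure $2d$, so the number of points in it is Poisson with mean $d/2$. The $j$-th bits therefore differ with probability $\psi(d)=(1-e^{-d})/2$. By Hoeffding's inequality, for the stated $b$, the fraction of differing bits is within $\xi/(2e)$ of $\psi(d)$ except with probability $\sigma$. Let $\mathrm{Est}$ clip this fraction to $[0,\psi(1)]$ and apply $\psi^{-1}$. Since $\psi'\ge1/(2e)$ on $[0,1]$, the result is then within $\xi$ of $d$.
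\end{proof}

\end{document}
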